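# A Derivative-Free Proof of Bayes Error Convexity in Linear Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Hamsici and Martinez on the one-dimensional projections of $C$ homoscedastic Gaussian classes with equal priors. The theorem states that the vectors $\mathbf{v}$ which place the projected class means in a given order form a convex polyhedron, and that the Bayes error function $g(\mathbf{v})$ is convex on it. We read the probability of correct classification as an area and cut this area horizontally. Each cut is a union of intervals of equal length, and its total length is concave in $\mathbf{v}$. The proof uses no decision boundary, no closed form for the error and no derivative. It applies without change to every unimodal density, symmetric or not. The same cuts show that the assumption of equal priors cannot be removed.

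**Index terms:** Linear discriminant analysis, Bayes error, convexity, unimodal distributions, pattern recognition.

## 1 Introduction

A recurring task in pattern recognition is to reduce a set of measurements to a few features from which $C$ classes can still be told apart. For two Gaussian classes sharing a covariance matrix (i.e., homoscedastic classes), the linear discriminant of Fisher [3] does this with a single feature and no increase in the Bayes error. Its extension by Rao [8], Linear Discriminant Analysis (LDA), does the same for $C$ classes with $C-1$ features.

When only one feature may be kept and $C>2$, LDA need not select the best one. Hamsici and Martinez [5] solved this problem by grouping the projection vectors according to the order in which they place the class means. Their main theorem says that each group is a convex polyhedron on which the Bayes error function is convex. The best feature can therefore be found by solving finitely many convex problems. Their proof starts from a closed form for the error, due to Geisser [4], and computes its gradient and Hessian.

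In this paper, we obtain the theorem directly from the definition of the Bayes error. The idea is shown in Fig. 1. When intervals of a common length $\ell$ are laid down from left to right, an interval shifted by $s$ from its predecessor adds length $\min\{\ell,s\}$ to the union. This is a concave function of $s$, and the probability of correct classification is an integral of such contributions.

```
class 1   ########
class 2      -----###
class 3                  ########
```

Figure 1: *Three intervals of length 8, with successive shifts 3 and 12. The part that each one adds to the union is marked #. The second adds* $\min\{8,3\}$ *and the third adds* $\min\{8,12\}$.

Section 2 defines the problem and reviews earlier work. The proof is in Section 3, and Section 4 examines the hypotheses. We conclude in Section 5.

## 2 The Bayes Error in One Dimension

Consider $C\ge 2$ homoscedastic Gaussian classes in $\mathbb{R}^p$. Following [5, Section 3], we take the priors to be equal and work in the whitened space, where class $i$ has distribution $N(\hat\mu_i,\mathbf{I})$. For $\mathbf{v}\in\mathbb{R}^p$, the projected means are $\eta_i=\mathbf{v}^T\hat\mu_i$, and the *Bayes error function* $g(\mathbf{v})$ is the least probability of error in classifying the distributions $N(\eta_1,1),\dots,N(\eta_C,1)$.

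For a unit vector, $g(\mathbf{v})$ is the Bayes error of the data projected onto $\mathbf{v}$. For other vectors the variance is still held at one. This is the function shown to be convex in [5].

Let $f$ be the standard Normal density. A rule that assigns the point $x$ to class $c(x)$ is correct with probability $C^{-1}\int f(x-\eta_{c(x)})\,dx$. Maximizing the integrand at each $x$ gives the usual expression

$$
C\,\bigl(1-g(\mathbf{v})\bigr)=\int_{-\infty}^{\infty}\max_{1\le i\le C} f(x-\eta_i)\,dx. \tag{1}
$$

Earlier work proceeds by evaluating the error. Geisser [4] found that, for $\eta_1\le\dots\le\eta_C$,

$$
g(\mathbf{v})=\frac{2}{C}\sum_{i=1}^{C-1}\Phi\!\left(\frac{\eta_i-\eta_{i+1}}{2}\right), \tag{2}
$$

where $\Phi$ is the standard Normal distribution function. Schervish [9] studied the minimization of the error for three classes in the plane. Hamsici and Martinez [5] treated all $C$ and $p$ by showing that the Hessian of (2) is positive semi-definite.

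Their Hessian can be avoided with the standard rules for sums and affine substitutions of convex functions [2, Section 3.2]. This shortened version is the simplest earlier argument we know, so it is the one to compare against. Written in full, it has three steps between (1) and those rules:

1. Show that the nearest mean rule is optimal, and locate its boundaries at the midpoints of consecutive means, with a convention for means that coincide.
2. Integrate the tails of each class (two for an inner class, one for an outer class) and pair them by symmetry to reach (2).
3. Differentiate $\Phi$ to see that it is convex on $(-\infty,0]$.

Our proof replaces all three steps by the count of lengths in Fig. 1.

The tools we use are not new. Cutting an integral such as (1) horizontally, into unions of equal balls, is a known device in the study of codes for the Gaussian channel. It is described by Balitskiy, Karasev and Tsigler [1, Section 2], in their account of the approach of Landau and Slepian [6] to the simplex conjecture. The length of a union of equal intervals is elementary folklore. For two classes, identity (3) below is a form of Matheron's expression, in terms of chord lengths, for the overlap of a convex set with its translate [7]. Our contribution is the observation that these facts alone prove the theorem of [5]. We are not aware of an earlier proof of it along these lines.

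## 3 Convexity of the Bayes Error

Besides (1), we need only that an area is the integral of the lengths of its horizontal cuts, and that concavity is preserved by minima, sums and integrals.

**Theorem 1** (Hamsici and Martinez [5]). *Fix an ordering of the $C$ classes, and let $\mathcal{A}$ be the set of all $\mathbf{v}\in\mathbb{R}^p$ for which the projected means are nondecreasing in that ordering. Then $\mathcal{A}$ is a convex polyhedron, and $g$ is convex on $\mathcal{A}$.*

*Proof.* Label the classes in the given order. The gaps $s_i(\mathbf{v})=\eta_{i+1}-\eta_i$ are linear in $\mathbf{v}$, so $\mathcal{A}=\{\mathbf{v}: s_1(\mathbf{v})\ge0,\dots,s_{C-1}(\mathbf{v})\ge0\}$ is a convex polyhedron.

Let $\mathbf{v}\in\mathcal{A}$, and cut the area under the integrand of (1) at a height $t$, with $0<t<f(0)$. The set $\{x:f(x)>t\}$ is an interval, of length $\ell(t)$ say, and the cut is the union of its translates by $\eta_1\le\dots\le\eta_C$. Lay these down in order. The first has length $\ell(t)$. Translate $i+1$ adds exactly its part beyond the right end of translate $i$, and this part has length $\min\{\ell(t),s_i(\mathbf{v})\}$. Hence

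$$
C\,\bigl(1-g(\mathbf{v})\bigr)=\int_0^{f(0)}\Bigl(\ell(t)+\sum_{i=1}^{C-1}\min\{\ell(t),\,s_i(\mathbf{v})\}\Bigr)\,dt. \tag{3}
$$

For fixed $t$, each term of the sum is the minimum of a constant and a linear function of $\mathbf{v}$, and so is concave. The right-hand side of (3) is therefore concave on $\mathcal{A}$, and $g$ is convex. □

The proof covers every $C$, every $p$ and all of $\mathcal{A}$, including the vectors for which some projected means coincide. Nothing in the next section is needed for it.

## 4 Extensions and Limitations

We now use the horizontal cuts to see which hypotheses of Theorem 1 matter.

### 4.1 Unimodal distributions

The proof used only one property of the Gaussian: its cuts are intervals. Call a probability density $f$ on $\mathbb{R}$ *unimodal* if $\{x:f(x)>t\}$ is an interval, possibly empty, for every $t>0$. Such a density may be skewed, discontinuous or unbounded.

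**Theorem 2.** *Theorem 1 holds when $g$ is defined by (1) with any unimodal density $f$.*

*Proof.* The intervals are bounded, because $t\,\ell(t)\le\int f=1$. The proof of Theorem 1 thus applies as written, with $t$ ranging over $(0,\infty)$ and $\ell(t)=0$ for an empty cut. □

For a skewed density the optimal boundaries are in general not the midpoints, so the first step of the earlier argument would have to be redone. Our proof never locates the boundaries.

Theorem 2 applies to discriminant analysis whenever the whitened classes have densities $k(\|\mathbf{x}-\hat\mu_i\|)$ with a common nonincreasing $k$, as for multivariate Student distributions. In that case all unit vectors give the same centered projected density,

$$
f(x)=\int_{\mathbb{R}^{p-1}}k\Bigl(\sqrt{x^2+\|\mathbf{y}\|^2}\Bigr)\,d\mathbf{y},
$$

which is nonincreasing in $|x|$ and hence unimodal.

### 4.2 Recovering the closed form

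Geisser's formula follows from (3). For the standard Normal density, each interval $\{f>t\}$ is centered at zero. Thus, for $s\ge0$, its intersection with $[-s/2,s/2]$ has length $\min\{\ell(t),s\}$, and

$$
\int_0^{f(0)}\min\{\ell(t),s\}\,dt=\int_{-s/2}^{s/2}f(x)\,dx=1-2\Phi(-s/2).
$$

Substituting this and $\int_0^{f(0)}\ell(t)\,dt=1$ into (3) gives (2). This also confirms that our $g$ agrees on all of $\mathcal{A}$ with the function differentiated in [5].

### 4.3 Unequal priors

Equal priors are introduced in [5] as a notational convenience. In our proof, they are what gives the intervals in each cut a common length. Without them, a short interval can move inside a longer one and add nothing to the union, and the conclusion fails already for two classes.

**Proposition 3.** *Consider two whitened Gaussian classes with distinct means and priors $p_1>p_2>0$. Their Bayes error function is not convex on $\mathcal{A}=\{\mathbf{v}:\eta_1\le\eta_2\}$.*

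*Proof.* Let $s=\eta_2-\eta_1\ge0$. As in (1), the largest probability of correct classification is the area under $\max\{p_1f(x),\,p_2f(x-s)\}$.

At a height $0<t<p_2f(0)$, the cuts of the two curves are intervals $(-r_1,r_1)$ and $(s-r_2,s+r_2)$, where $\delta(t)=r_1(t)-r_2(t)>0$. At greater heights only the first curve contributes. The area under the first curve is $p_1$, so the total area is $p_1+h(s)$, where

$$
h(s)=\int_0^{p_2f(0)}\min\bigl\{2r_2(t),\ \max\{s-\delta(t),0\}\bigr\}\,dt.
$$

The integrand divided by $s$ lies in $[0,1]$ and vanishes when $s<\delta(t)$. By bounded convergence, $h(s)/s\to0$ as $s\downarrow0$. By monotone convergence, $h(s)\to\int_0^{p_2f(0)}2r_2(t)\,dt=p_2$ as $s\to\infty$.

Suppose the error were convex on $\mathcal{A}$. Restricting it to the ray through $\hat\mu_2-\hat\mu_1$ shows that $h$ would be concave on $[0,\infty)$. Since $h(0)=0$, the ratio $h(s)/s$ would be nonincreasing. The first limit would then force $h\le0$, which contradicts the second. □

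## 5 Conclusions

We have proved the theorem of Hamsici and Martinez, in its full generality, from the definition of the Bayes error. The convexity comes from one fact: the length of a union of equal intervals is a concave function of the gaps between their ordered positions. Because nothing else is used, the Gaussian can be replaced by any unimodal density. The assumption of equal priors, on the other hand, cannot be dropped.
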